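\documentclass[acmsmall,nonacm]{acmart}

\setcopyright{none}
\usepackage{amsmath,amsthm}

\newcommand{\defn}[1]{\emph{\textbf{#1}}}
\newcommand{\pL}{\mathsf{L}}
\newcommand{\pR}{\mathsf{R}}
\newcommand{\dep}[1]{\mathrm{D}(#1)}
\newcommand{\fp}[1]{\mathrm{P}(#1)}
\newcommand{\born}[1]{\mathrm{T}(#1)}
\newcommand{\LCP}{\mathrm{LCP}}
\newcommand{\SD}{\texttt{SuspendedDepths}}
\newcommand{\precedes}{\preccurlyeq}

\begin{document}

\title{Follow One Token: A Short Correctness Proof for DePa Order Maintenance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A race detector for nested binary fork-join programs must decide whether a
given piece of the computation precedes the piece that a task is now
executing. The DePa algorithm of Westrick, Wang, and Acar answers such a query
with one longest-common-prefix computation and one comparison of depths. Its
original correctness proof uses induction over series-parallel graphs, an
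extremal ``critical vertex'', and a translation from the static graph back to
the state of the algorithm.

We prove the same theorem, for every schedule, without these three
ingredients. An infinite bit string selects exactly one running task at each
moment, and a token kept on the selected task moves only along edges of the
computation graph. Correctness follows from this observation by a cycle of
three short implications. For completeness we also derive DePa's cost bounds,
assuming, as the original analysis does, a constant-time contention-free
dictionary and, for space, a bound on the size of the task tree.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Two conflicting memory accesses in a fork-join program form a race when the
program's forks and joins leave them unordered. A dynamic race detector
therefore asks the same question over and over: is there a path in the
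computation graph from a recorded vertex $u$ to the vertex $v$ now being
executed? Answering it while the graph grows is the \defn{order maintenance}
problem~\cite{mc91,bfgl04,raman12,uafl16}.

Westrick, Wang, and Acar~\cite{depa} gave a very compact solution, called
\defn{DePa}. A vertex is labeled with its depth in the graph and with the
position of its task in the task tree. To answer a query, DePa finds the task
at the longest common prefix of the two positions and compares the depth of
that task's current vertex with the depth of $u$. Their main theorem
\cite[Theorem~3.3]{depa} says that this test is exact whenever $v$ is the
current vertex of a running task.

The theorem needs an argument because positions are reused. The task that
executed $u$ may be long gone, and its position may since have been held by
many other tasks. The original proof handles this in the static graph. It
views the graph as a series-parallel composition and shows, by structural
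induction, that depths order any two vertices whose positions are
prefix-related. It then defines a critical vertex by a constrained
maximization of depth, and argues that this vertex lies on any path from $u$
to $v$. Last, it identifies the critical vertex with the one that the
algorithm consults.

Our proof works directly with the execution. Fix an infinite sequence of left
and right turns. At any moment it leads from the root of the task tree to
exactly one leaf, and we keep a token on that leaf's current vertex. Forks
and joins move the token along edges, so it traces a path in the graph. This
path picks up every vertex born at a position along the sequence, however
often the position is reused. Thus vertices with prefix-related positions are
ordered by their time of birth. From the original argument we keep, and
reprove, a single observation: a path in the graph projects to a walk in the
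binary tree of positions. We need no decomposition of the graph and no
critical vertex, and we never use the fact that the graph is series-parallel.

This paper provides the following.
\begin{itemize}
\item A token lemma that replaces the structural induction
(Section~\ref{sec:token}).
\item A self-contained proof of the full DePa correctness theorem, for every
schedule of a nested binary fork-join program, terminating or not
(Section~\ref{sec:algorithm}).
\item For completeness, a derivation of the cost bounds of~\cite{depa} under
that paper's dictionary and scheduler assumptions (Section~\ref{sec:cost}).
We claim no simplification for this part.
\end{itemize}

\section{Preliminaries}
\label{sec:prelim}

We use the model of~\cite{depa}.

\paragraph{Task Trees}
The state of a computation is a finite \defn{task tree} in which every node
has zero or two children. Leaves are \defn{running} tasks and internal nodes
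are \defn{suspended} tasks. We name a task by its \defn{position}, the word
over $\{\pL,\pR\}$ that leads to it from the root. Two words are
\defn{prefix-related} if one is a prefix of the other, equality included. The
longest common prefix $\LCP(q,q')$ is the lowest common ancestor of $q$ and
$q'$ in the infinite binary tree of all words.

\paragraph{Forks and Joins}
Each task in the tree has a \defn{current vertex}. At the start there is one
task and one vertex. A step is one of the following.
\begin{itemize}
\item \defn{Fork.} A leaf $q$ gains children $q\pL$ and $q\pR$. Each child
gets a fresh current vertex, with an edge into it from the current vertex of
$q$. The task $q$ keeps its current vertex while it is suspended.
\item \defn{Join.} Two sibling leaves $q\pL$ and $q\pR$ are removed. Their
parent $q$, now a leaf, gets a fresh current vertex, with an edge into it from
the current vertex of each removed leaf.
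\end{itemize}

\paragraph{Executions and Dags}
An \defn{execution} is any finite or infinite sequence of steps. Steps that a
parallel machine takes simultaneously involve disjoint leaves and may be
listed in any order. ``At time $t$'' means after the first $t$ steps. The
vertices and edges created by the execution form its \defn{dag} $G$. We write
$x \precedes y$ if $G$ has a directed path, possibly of length zero, from $x$
to $y$.

\section{DePa Correctness}
\label{sec:correctness}

Fix an execution. We define the labels, prove the token lemma, and then apply
it to the algorithm.

\subsection{Labels and Birth Times}

DePa labels a vertex $x$ with two values. Its \defn{fork-path} $\fp{x}$ is
the position of the task for which it was created. Its \defn{dag-depth}
$\dep{x}$ is $0$ for the initial vertex, and otherwise one more than the
largest dag-depth of an immediate predecessor. For the proof only, we also use
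the \defn{birth time} $\born{x}$, the time at which $x$ is created.

Two facts can be read off the fork and join rules. First, at time $\born{x}$
the task $\fp{x}$ is a leaf and $x$ is its current vertex. Second, along every
edge the dag-depth and the birth time strictly increase, and the fork-path
gains or loses one final letter.

\subsection{Following a Token}
\label{sec:token}

\begin{lemma}[Token]
\label{lem:token}
If $\fp{x}$ and $\fp{y}$ are prefix-related and $\born{x} \le \born{y}$, then
$x \precedes y$.
\end{lemma}

\begin{proof}
Choose an infinite word $z$ that has both $\fp{x}$ and $\fp{y}$ as prefixes.
At any time, following $z$ down the task tree leads to exactly one leaf. Keep
a token on the current vertex of that leaf. The token moves only when its leaf
forks or joins, and then it crosses one of the new edges. Every vertex is born
as the current vertex of a leaf, so the token is on $x$ at time $\born{x}$ and
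on $y$ at time $\born{y}$. Its moves in between form a path from $x$ to $y$.
\end{proof}

For example, let the initial vertex $r$ fork into $a$ (left) and $b$ (right),
let these join into $s$, and let $s$ fork into $a'$ (left) and $b'$ (right).
The token for $z = \pL\pL\pL\cdots$ visits $r,a,s,a'$. It links $a$ to $a'$,
two vertices that belong to different tasks with the same position.

\subsection{The Algorithm and Its Proof}
\label{sec:algorithm}

Figure~\ref{fig:algorithm} restates the algorithm
of~\cite[Figure~4]{depa}. Apart from the labels, its only state is the table
$\SD$. The entry for a task is written when the task is suspended and erased
when it resumes. Hence the table holds, for each suspended task, the dag-depth
of its current vertex.

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.9\linewidth}
\textbf{Fork} of leaf $q$ with current vertex $x$:\\
\hspace*{1.5em}label the new vertices $(q\pL,\ \dep{x}+1)$ and
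$(q\pR,\ \dep{x}+1)$;\\
\hspace*{1.5em}set $\SD[q] \gets \dep{x}$.

\medskip
\textbf{Join} of leaves $q\pL$ and $q\pR$ with current vertices $x$ and $y$:\\
\hspace*{1.5em}label the new vertex $(q,\ \max(\dep{x},\dep{y})+1)$;\\
\hspace*{1.5em}erase $\SD[q]$.

\medskip
\textbf{Query} $(u,v)$, where $v$ is the current vertex of a leaf:\\
\hspace*{1.5em}let $p = \LCP(\fp{u},\fp{v})$;\\
\hspace*{1.5em}if $p = \fp{v}$, return $\dep{u} \le \dep{v}$;\\
\hspace*{1.5em}otherwise, return $\dep{u} \le \SD[p]$.
\end{minipage}}
\caption{The DePa algorithm of Westrick, Wang, and Acar.}
\label{fig:algorithm}
\end{figure}

\begin{theorem}[DePa Correctness]
\label{thm:correct}
Suppose that $v$ is the current vertex of a leaf at time $t$, and let $u$ be
any vertex of $G$. The query $(u,v)$ at time $t$ returns true if and only if
$u \precedes v$.
\end{theorem}

\begin{proof}
Let $p = \LCP(\fp{u},\fp{v})$. As $p$ is a prefix of the leaf $\fp{v}$, it is
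a task at time $t$. Let $c$ be its current vertex, that is, the latest vertex
with fork-path $p$ born by time $t$. Both branches of the query test whether
$\dep{u} \le \dep{c}$. Also $\born{c} \le \born{v}$, because $p$ was a leaf
when $c$ was born, so any tasks now below $p$ were created later. We show that
\[
u \precedes v
\quad\overset{(1)}{\Longrightarrow}\quad
\dep{u} \le \dep{c}
\quad\overset{(2)}{\Longrightarrow}\quad
\born{u} \le \born{c}
\quad\overset{(3)}{\Longrightarrow}\quad
u \precedes v .
\]
Note that $\fp{c} = p$ is prefix-related to both $\fp{u}$ and $\fp{v}$.
\begin{enumerate}
\item The fork-paths along a path from $u$ to $v$ form a walk in the binary
tree of words. This walk must visit $p$, the lowest common ancestor of its
endpoints. So $u \precedes x \precedes v$ for some $x$ with $\fp{x} = p$.
Since $x$ was born by time $t$, we have $\born{x} \le \born{c}$, and
Lemma~\ref{lem:token} gives $x \precedes c$. Hence
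$\dep{u} \le \dep{x} \le \dep{c}$.
\item If $\born{c} < \born{u}$, then Lemma~\ref{lem:token} gives a path of
positive length from $c$ to $u$, so $\dep{c} < \dep{u}$.
\item From $\born{u} \le \born{c} \le \born{v}$, Lemma~\ref{lem:token} gives
$u \precedes c \precedes v$. \qedhere
\end{enumerate}
\end{proof}

This completes the correctness proof. A query may safely overlap with steps of
other tasks: labels never change, and the only table entry it reads belongs to
an ancestor that stays suspended while $v$ runs.

\paragraph{Recovering the Original Lemmas}
The intermediate results of~\cite{depa} are now by-products. If $\fp{x}$ and
$\fp{y}$ are prefix-related, then one of $x,y$ precedes the other by
Lemma~\ref{lem:token}. Depths strictly increase along edges, so
$x \precedes y$ exactly when $\dep{x} \le \dep{y}$, and distinct vertices have
distinct labels. These are Lemma~3.1 and Corollary~1 of that paper.

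For any pair with $\dep{u} \le \dep{v}$, apply Theorem~\ref{thm:correct} at
time $\born{v}$, with $p$ and $c$ as in its proof. If $\fp{x} = p$ and
$\dep{x} \le \dep{v}$, then $x \precedes v$, so $\dep{x} \le \dep{c}$ by
implication~(1) for the pair $(x,v)$. Thus $c$ is the deepest vertex with
fork-path $p$ and depth at most $\dep{v}$. That is the definition of the
critical vertex in~\cite{depa}, and Lemma~3.2 of that paper follows.

\subsection{Cost Analysis}
\label{sec:cost}

The bounds in this subsection are those of~\cite[Section~3.4]{depa}, with the
additive constant written out. Let $f_x = |\fp{x}|$, let $F \ge 1$ bound all
the $f_x$, and let $P$ be the number of processors.

\paragraph{Assumptions}
A machine word has $\omega$ bits and can hold a depth or an address. Standard
word operations, including finding the first set bit, take constant time.
Space means reachable memory. As in~\cite{depa}, we treat the hash table behind
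$\SD$ as a linear-space dictionary with constant-time, contention-free
operations. We need this only for keys of $O(1)$ words. If the dictionary's
time bounds hold in expectation, so do ours. For the space bound we assume that
the task tree has $O(PF)$ nodes. This follows from the assumption
in~\cite{depa} that there are $O(P)$ running tasks, since each has at most $F$
proper ancestors.

\paragraph{Representation}
A fork extends a path at the back, whereas a query reads it from the front. To
support both, we replace the linked list of~\cite{depa} by the queue of Hood
and Melville~\cite{hm81}. This is an immutable sequence for which appending an
item at the back, and reading or removing the front item, each take $O(1)$
worst-case time and leave the old version intact.

A fork-path of length $k\omega + r$, where $0 \le r < \omega$, is stored as its
length, one word holding its last $r$ letters, and a queue of $k$ blocks. Block
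$i$ holds the $i$th group of $\omega$ letters and the address of the ancestor
task at level $i\omega$. (Here a task counts as its own ancestor, and the root
has level $0$.) The dictionary key of a task consists of the address of its
ancestor at level $k\omega$, the number $r$, and its last $r$ letters. Distinct
tasks in the tree have distinct keys. Each task stores its fork-path, its key,
its current depth, and a pointer to its parent.

\begin{theorem}[DePa Costs]
\label{thm:cost}
Under the assumptions above:
\begin{enumerate}
\item a fork or join takes $O(1)$ work and span;
\item the label of a vertex $x$ occupies $O(1 + f_x/\omega)$ words;
\item a query $(u,v)$, with $v$ the current vertex of a leaf, takes
$O(1 + \min(f_u,f_v)/\omega)$ work;
\item the algorithm uses $O(PF)$ words, apart from old labels that its client
retains.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) At a fork, each child adds a letter to a copy of its parent's last word.
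If that fills the word, the child appends the word and its own address to the
queue. In either case its key is obtained in constant time from its parent's
key and its own address. At a join, the parent still holds its own path and
key. Each step also computes a depth and performs one dictionary operation.

(2) The queue was built by $\lfloor f_x/\omega \rfloor$ appends, each of which
allocated $O(1)$ words.

(3) Compare the two paths from the front, a word at a time, until they differ
or one ends. This finds their longest common prefix $p$ within the stated
bound. The address in the key of $p$ is that of the root or appears in a block
of $\fp{v}$ that the scan has passed. It is valid because the ancestors of
$v$'s task are all still in the tree. (Addresses stored with $u$ are ignored.)
At most one lookup and one comparison remain.

(4) Each task uses $O(1)$ words beyond those it shares with its parent, and
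has at most one dictionary entry. By~(3), each of the at most $P$ queries in
progress uses $O(1 + F/\omega)$ temporary words.
\end{proof}

\section{Related Work}
\label{sec:related}

The closest work is that of Westrick, Wang, and Acar~\cite{depa}, which
contains the only earlier proof of Theorem~\ref{thm:correct} that we know. The
algorithm, the theorem, and the cost bounds are theirs. So is the observation,
used in implication~(1), that a path from $u$ to $v$ visits the longest common
prefix of the two fork-paths; it appears in the proof of their Lemma~3.2. Our
Lemma~\ref{lem:token} plays the role of their Lemma~3.1, with birth time in
place of depth. Our contribution is its proof by a token and the resulting
direct route to the theorem. Birth time suits the purpose because the vertex
that the algorithm consults is simply the latest one at its position, so no
separate argument is needed to identify it.

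Other approaches to order maintenance include offset-span labels~\cite{mc91},
pairs of total orders~\cite{bfgl04,uafl16}, lowest common ancestors in a tree
recording the program's structure~\cite{raman12}, and vector clocks adapted to
async-finish programs~\cite{kab22}. Operational models in which a task tree and
a computation graph evolve together are standard. A recent example is the
semantics of Moine, Westrick, and Tassarotti~\cite{mwt26}.

\paragraph{Logical Clocks}
The dag-depth is a logical clock in the sense of Lamport~\cite{lamport78}. The
proof of Theorem~\ref{thm:correct} uses only that it increases strictly along
edges, so the same test is correct for any such clock. Our token was suggested
by the interval tree clocks of Almeida, Baquero, and Fonte~\cite{abf08}, in
which participants own parts of the unit interval, splitting them at forks and
merging them at joins. The word $z$ plays the role of one point of that
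interval, and the token follows the point's owner. If each $z$ is regarded as a
sequential process, a DePa query resembles the single-entry comparison used
with vector clocks~\cite{fidge91,mattern89} and in FastTrack~\cite{ff09}. The
proof does not rely on any result about these clocks.

\section{Conclusion}
\label{sec:conc}

In a nested binary fork-join execution, the vertices whose fork-paths lie along
one infinite branch are visited, in order of birth, by a single token that
moves along edges. A path between two vertices must also visit the longest
common prefix of their fork-paths. These two facts suffice to show that DePa
answers every query from a running task correctly.

\end{document}
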